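# SHARP LOWER BOUNDS ON THE UNCOVERED AREA WHEN COVERING A THICK OR HÖLDER REGION WITH IDENTICAL BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a bounded open region $A$ must remain uncovered by $m$ identical balls of radius $(1-\delta)r_m^*$, where $r_m^*$ is the minimum covering radius. The answer determines what a numerical method certifies when it stops with a small uncovered area. For planar regions that are thick, in the sense of a uniform measure density condition, we prove the lower bound $c\delta^3$ with $c>0$ independent of $m$. We construct a thick, disconnected region for which the exponent 3 cannot be lowered, although the exponent 2 is valid for each fixed $m$. The main step is to show that $r_m^*/r_{m+1}^*=1+O(1/m)$ for every planar region, which is the optimal order. For convex regions in $\mathbb R^d$ we obtain the bound $\mathrm{Vol}(A)\delta^d$, whose constant is optimal in that class. For regions locally bounded by an $\alpha$-Hölder graph we show that the optimal exponent for the class is $1+(d-1)/\alpha$.

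**Keywords:** Covering problem, error bounds, Delaunay triangulations, shape derivatives.

**AMS subject classification:** 52C15, 49Q10, 90C31

## 1. Introduction

This work concerns the smallest radius $r_m^*$ for which $m$ identical balls can cover a region $A$. Birgin, Laurain, Massambone, and Santana [3] compute coverings of planar regions by minimizing the radius under the constraint that the uncovered area $G$ vanishes. They obtain the gradient of $G$ by shape calculus, and its Hessian in [4]. In practice the constraint is relaxed to $G\le\varepsilon$, so the computed radius may be smaller than $r_m^*$. The effect is visible in [3, Table 3], where the radii grow as the tolerance and the grid are refined. It is most pronounced for a region with cusps, the "peaked star". The discretization estimates of [3] concern $G$ and $\nabla G$, and do not control the radius. To control it, one needs a lower bound for $G$ in terms of the deficit $\delta=1-r/r_m^*$.

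An elementary bound follows by looking near the point of $A$ farthest from the centers. For a planar Lipschitz region it gives $G\ge c\delta^2/m$, which degenerates as $m$ grows. At the other extreme, the leading term of $r_m^*$ as $m\to\infty$ goes back to Kershner [10], and its stability under the removal of a set of small volume is proved in [1]. Birgin, Gardenghi, and Laurain [2] use honeycombs to bound $r_m^*$ from both sides for a class of nonsmooth regions. Bounds of this type differ by a boundary term of relative size $m^{-1/2}$. They therefore do not detect smaller deficits, and for consecutive radii they give only $r_m^*/r_{m+1}^*=1+O(m^{-1/2})$. The sharp order of consecutive differences is known for mean quantization errors [8], where the damage done by removing a center is averaged over the region. In a covering, the resulting hole has to be closed completely.

A related question is whether a set of positive measure has a Lipschitz image with interior points. Preiss answered it in the plane (see [11]), and Gáspár [7] recently did so in all dimensions, using proximal maps of convex functions. Together with Kirszbraun's theorem, [7, Theorem 1.11] implies our Theorem 2.3 when $A$ is a ball. We expect that the Lipschitz case of Theorem 2.4 can also be derived from [7].

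In the present work we determine the best bounds $G\ge c\delta^p$ that hold uniformly in $m$ for three classes of regions. Since the region in [3] is known only through an oracle, our principal result assumes only a measure density condition. Under this condition the optimal planar exponent is 3, rather than the exponent 2 suggested by any fixed $m$. The proof rests on a result of independent interest: one ball can be removed from a covering of a planar region if the others are moved and enlarged by a factor $1+O(1/m)$. To our knowledge, both results are new. We complement them with the sharp constant for convex regions and the sharp exponent for Hölder regions, which include the peaked star.

Section 2 states the results. Section 3 treats the removal of a ball and thick regions. Section 4 treats convex and Hölder regions. Section 5 draws consequences for the discretized constraint, and the last section lists some open questions.

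**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $B(z,t)$ and $\overline B(z,t)$ for open and closed balls, $\#X$ for cardinality, and $DV$ for a Jacobian matrix. A *region* is a nonempty bounded open subset of $\mathbb R^d$, $d\ge2$. A *convex body* is a compact convex set with interior points. A field $W$ is *monotone* if $\langle W(y)-W(z),y-z\rangle\ge0$ for all $y,z$.

## 2. The problem and the main results

For a region $A$, centers $\boldsymbol x=\{x_i\}_{i=1}^m\subset\mathbb R^d$, and $r>0$, let

$$\Omega(\boldsymbol x,r):=\bigcup_{i=1}^m\overline B(x_i,r),\qquad G(\boldsymbol x,r):=\mathrm{Vol}(A\setminus\Omega(\boldsymbol x,r)).$$

The uncovered set is open, so $G=0$ exactly when the balls cover $A$. Let $r_m^*$ be the least radius for which this is possible. For $0<r<r_m^*$ put $\delta:=1-r/r_m^*$. We say that $A$ *admits the exponent* $p>0$ if there is $c>0$ such that

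$$G(\boldsymbol x,r)\ge c\,\delta^p\qquad\text{for all }m\ge1,\text{ all }\boldsymbol x,\text{ and all }0<r<r_m^*.$$

Smaller exponents give stronger statements. A planar region is *thick* if, for some $\kappa>0$,

$$\mathrm{Vol}(A\cap B(z,t))\ge\kappa t^2\qquad\text{for all }z\in A,\ 0<t\le\operatorname{diam}A. \tag{2.1}$$

**Theorem 2.1.** *There are absolute constants $C_*,L_*$ with the following property. If a planar region $A$ contains a ball of radius $\rho$ and is covered by $n$ closed balls of radius $r\le\rho/L_*$, then it can be covered by $n-1$ closed balls of radius $r(1+C_*r^2/\rho^2)$. Consequently, for every planar region there is $C_A>0$ such that*

$$r_m^*\le\Big(1+\frac{C_A}{m}\Big)r_{m+1}^*\qquad\text{for all }m\ge1. \tag{2.2}$$

*For no planar region can $C_A/m$ be replaced by $o(1/m)$.*

**Theorem 2.2.** *Every thick planar region admits the exponent 3. There is a thick planar region, formed by countably many disjoint squares of finite total perimeter, that admits no smaller exponent.*

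**Theorem 2.3.** *Let $A\subset\mathbb R^d$ be a region and $K$ a convex body such that $(1-t)A+tK\subset A$ for $0\le t<1$. Then, for all $m$, $\boldsymbol x$, and $0<r<r_m^*$,*

$$G(\boldsymbol x,r)\ge\mathrm{Vol}(K)\,\delta^d.$$

*In particular, $G\ge\mathrm{Vol}(A)\delta^d$ if $A$ is convex. For each $m$ and each $\delta\in(0,1)$, the infimum of $G/\mathrm{Vol}(A)$ over convex regions and centers equals $\delta^d$.*

A region is *of class* $C^{0,\alpha}$, $0<\alpha\le1$, if near each boundary point, in suitable orthonormal coordinates, it is the set of points above the graph of an $\alpha$-Hölder function.

**Theorem 2.4.** *Every region of class $C^{0,\alpha}$ in $\mathbb R^d$ admits the exponent $1+(d-1)/\alpha$. Some regions of this class admit no smaller exponent.*

*Remark 2.5.* Theorem 2.3 provides an exact penalty function with no parameter to tune. For convex $A$, the radius $r_m^*$ is the minimum of $r/\big(1-(G(\boldsymbol x,r)/\mathrm{Vol}(A))^{1/d}\big)$ over all $(\boldsymbol x,r)$ with $G<\mathrm{Vol}(A)$.

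## 3. Proof of the bounds for general planar regions

In this section $d=2$. The idea behind Theorem 2.1 is as follows. In an economical covering, most Delaunay triangles are nearly equilateral. To first order, the circumradius of an equilateral triangle is unchanged by an area-preserving deformation. We can therefore move the centers toward one point along an almost divergence-free field, until they are crowded enough for a ball to be removed. The triangles that are far from equilateral are damaged by this motion. They are few, and a second field repairs them.

### 3.1. Three properties of triangles

For a possibly degenerate triangle $T$ with vertices $v_1,v_2,v_3$, let $\mathcal R(T)$ be the radius of the smallest closed ball containing it. Let $a:=3\sqrt3/4$ be the area of the equilateral triangle of circumradius 1, and put $\mu_T:=a-\mathrm{Vol}(T)$.

**Lemma 3.1.**

(i) *The closed balls of radius $\mathcal R(T)$ centered at the vertices cover $T$.*

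(ii) *If each side of $T'$ is at most $\theta$ times the corresponding side of $T$, then $\mathcal R(T')\le\theta\mathcal R(T)$.*

(iii) *If $T$ is nondegenerate with circumradius at most 1, then $\mu_T\ge0$. There are absolute constants $c_0\in(0,1/4)$ and $C$ such that, if moreover $\mu_T\le c_0$ and the matrix $M$ satisfies $\|M\|\le c_0$, then*

$$\mathcal R((I+M)T)\le1+\tfrac12\operatorname{tr}M+C\big(\sqrt{\mu_T}+\|M\|\big)\|M\|.$$

*Proof.* For a convex combination $z=\sum_k\lambda_kv_k$ and any point $y$,

$$\sum_k\lambda_k\|v_k-y\|^2=\|z-y\|^2+q(\lambda),\qquad q(\lambda):=\sum_{k<l}\lambda_k\lambda_l\|v_k-v_l\|^2. \tag{3.1}$$

The center of the smallest enclosing ball is a convex combination of the vertices on its boundary. Taking this center as $y$ gives $\mathcal R(T)^2=\max_\lambda q(\lambda)$, which proves (ii). Taking $y=z$ then proves (i).

For (iii), let $\alpha_k$ be the angles of $T$. Since the circumradius is at most 1 and $(\log\sin)''\le-1$,

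$$\mathrm{Vol}(T)\le2\prod_k\sin\alpha_k\le a\exp\Big(-\tfrac12\sum_k(\alpha_k-\pi/3)^2\Big).$$

Thus $\mu_T\ge0$, and $\alpha_k=\pi/3+O(\sqrt{\mu_T})$ when $\mu_T\le c_0$. The unit vectors $\tau_k$ along the sides then satisfy $\sum_k\tau_k\tau_k^\top=\frac32I+O(\sqrt{\mu_T})$. The circumradius is the product of the sides divided by four times the area. Hence $I+M$ multiplies it by

$$\frac{\prod_k\|(I+M)\tau_k\|}{\det(I+M)}=1+\sum_k\tau_k^\top M\tau_k-\operatorname{tr}M+O(\|M\|^2).$$

As $\mathcal R$ is at most the circumradius, (iii) follows. ∎

### 3.2. The triangulation of an economical covering

Rescale so that $r=1$ and $B(0,L)\subset A$, where $L=\rho/r\ge12$. Let $X$ be a set of least cardinality such that the closed unit balls centered on $X$ cover $A$. It suffices to cover $A$ with $\#X-1$ balls of radius $1+C_*/L^2$.

In a tiling by regular hexagons of circumradius 1, each tile has area $2a$ and diameter 2. Counting the tiles that meet a ball shows that

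$$\text{a closed ball of radius }t\text{ can be covered by at most }\frac{\pi(t+2)^2}{2a}\text{ closed unit balls.} \tag{3.2}$$

The next lemma localizes the classical area count behind the optimality and stability of hexagonal arrangements; compare [9, 10]. We write $p_T$ for the centroid of $T$.

**Lemma 3.2.** *There are a point $y$ and a finite family $\mathcal T$ of triangles, taken from a triangulation with vertex set $X$ and having circumradius at most 1, such that:*

(i) *their union $P$ contains $\overline B(y,L/2)$;*

(ii) *$\sum_{\|p_T-y\|\le t}\mu_T\le Ct^2/L$ for all $t>0$, with $C$ absolute;*

(iii) *$\#(X\cap\overline B(y,t))\ge\pi(t-2)^2/(2a)$ for $2\le t\le L/2$.*

*Proof.* No point of $\overline B(0,L-3)$ lies in a closed half-plane, or a closed ball of radius greater than 1, whose interior misses $X$. Otherwise it would lie in such a ball with radius in $(1,2)$, and the center of that ball would be an uncovered point of $A$.

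It follows that $\overline B(0,L-3)\subset\operatorname{conv}X$. Take a Delaunay triangulation of $X$, that is, a triangulation of $\operatorname{conv}X$ whose open circumscribed balls miss $X$. Let $\mathcal T$ consist of the triangles meeting $\overline B(0,L-3)$. By the preceding paragraph they have circumradius at most 1, and hence diameter at most 2.

The unit balls centered at their vertices lie in $\overline B(0,L)$. By (3.2) and the minimality of $X$, there are at most $\pi(L+2)^2/(2a)$ such vertices. Summing angles shows that any $k$ triangles of $\mathcal T$ have at least $k/2$ distinct vertices. Therefore

$$\sum_{T\in\mathcal T}\mu_T=a\,\#\mathcal T-\mathrm{Vol}(P)\le\pi(L+2)^2-\pi(L-3)^2\le10\pi L.$$

Apply the weak-type Hardy–Littlewood maximal inequality to the measure with mass $\mu_T$ at each $p_T$. It shows that the set of points $y$ for which $\sum_{\|p_T-y\|\le t}\mu_T>\lambda t^2$ for some $t>0$ has area at most $CL/\lambda$. If $\lambda$ is a large absolute multiple of $1/L$, some $y\in B(0,L/4)$ lies outside this set. This gives (i) and (ii).

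Finally, at least $\pi(t-2)^2/a$ triangles meet $\overline B(y,t-2)$, and their vertices lie in $\overline B(y,t)$. The angle count gives (iii). ∎

From now on we translate the coordinates so that $y=0$.

### 3.3. Construction of a mapping that crowds the centers

**Proposition 3.3.** *There are absolute constants $R\ge128$, $C_*$, and $L_*\ge8R$ such that, if $L\ge L_*$, there is a mapping $\Phi:\mathbb R^2\to\mathbb R^2$ with the following properties:*

(i) *$\Phi$ is the identity outside $B(0,L/4)$;*

(ii) *$\Phi(\overline B(0,R))\subset\overline B(0,R-7)$;*

(iii) *for each $T\in\mathcal T$, the triangle $T^\Phi$ spanned by the images of its vertices satisfies $\mathcal R(T^\Phi)\le1+C_*/L^2\le2$.*

*Proof.* We will fix three absolute parameters in this order: a small $\eta\in(0,1)$, a large $R\ge128$, and a small $\gamma\in(0,1/8)$. The constants $C,C_1,C_2,b$ below do not depend on them. Put $\ell:=\gamma\eta^2L\le L/8$, and take $L_*$ so large that $\ell\ge R$. Define

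$$w(z):=(R^2+\|z\|^2)^{1/2},\qquad s(z):=\frac{R}{w(z)^2},\qquad e(z):=\frac{R}{w(z)}+\Big(\frac{w(z)}{\ell}\Big)^{1/3}.$$

The function $w$ is 1-Lipschitz, $w\ge R$, and $s\le1/w\le e/R$. Moreover,

$$e\le3\ \text{ on }\overline B(0,\ell),\qquad s\le\frac R{\ell^2}\ \text{ and }\ es\le\frac{2R}{\ell^2}\ \text{ outside }B(0,\ell). \tag{3.3}$$

We write $w_T,s_T,e_T$ for the values at $p_T$. Call $T\in\mathcal T$ *outer* if $\|p_T\|>\ell$. Call any other triangle *regular* if $\mu_T\le\eta^2e_T^2$, and *irregular* otherwise.

*Step 1: the radial field.* Fix a smooth $\zeta:\mathbb R^2\to[0,1]$, equal to 1 on $\overline B(0,1)$ and supported in $B(0,2)$. Set

$$u(z):=-32R\,\zeta(z/\ell)\left(\frac1{w(w+R)}+\frac3{\ell^{1/3}w^{5/3}}\right)z. \tag{3.4}$$

On the support of $u$ we have $w\le\sqrt5\,\ell$. Using $\|Dw\|\le1$ and $\|D^2w\|\le1/w$, we obtain

$$\|u\|\le C_1,\qquad\|Du\|\le C_1s,\qquad\|D^2u\|\le C_1s/w. \tag{3.5}$$

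Direct computation gives

$$\operatorname{div}\frac{z}{w(w+R)}=\frac R{w^3},\qquad\operatorname{div}\frac z{w^{5/3}}=\frac2{w^{5/3}}-\frac{5\|z\|^2}{3w^{11/3}}\ge\frac1{3w^{5/3}}.$$

Consequently,

$$\operatorname{div}u\le-32\,es\qquad\text{on }\overline B(0,\ell). \tag{3.6}$$

If $\|z\|\le R$, the expression in parentheses in (3.4) lies between $1/(4R^2)$ and $4/R^2$. Since $R\ge128$, this yields

$$\|z+u(z)\|\le R-8\qquad\text{for }\|z\|\le R. \tag{3.7}$$

*Step 2: its effect on the triangles.* Put $b:=3+C_1$ and require $R\ge4b$. Let $T'$ be obtained from $T$ by moving each vertex $v$ to $v+u(v)$. We have $w\ge w_T/2$ on $T$. Thus (3.5) and Lemma 3.1(ii) give, with $C_2:=4C_1$,

$$\mathcal R(T')\le1+C_2s_T\qquad\text{for every }T\in\mathcal T. \tag{3.8}$$

Now let $T$ be regular, and require $9\eta^2\le c_0$. Then $\mu_T\le c_0$, so $T$ has area at least 1 and diameter at most 2. Let $M$ be the Jacobian of the affine map that agrees with $u$ at the vertices. Taylor's formula and (3.5) give

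$$\|M-Du(p_T)\|\le Cs_T/w_T,\qquad\|M\|\le Cs_T\le C/w_T.$$

For large $R$ we have $\|M\|\le c_0$. Since $T'$ is a translate of $(I+M)T$, Lemma 3.1(iii) and (3.6) imply

$$\mathcal R(T')\le1-16e_Ts_T+C\Big(\eta e_T+\frac1{w_T}\Big)s_T\le1-\Big(16-C\eta-\frac CR\Big)e_Ts_T.$$

We now fix $\eta$ and $R$ so that

$$\mathcal R(T')\le1-e_Ts_T\qquad\text{for every regular }T. \tag{3.9}$$

*Step 3: the repairing field.* Let $\Pi_t$ be the nearest-point projection onto $\overline B(0,t)$. It is monotone and 1-Lipschitz. For each irregular triangle $S$, put $\theta_S:=(C_2+3)\,b\,s_S$ and

$$V_S(z):=-\theta_S\left(\frac1b\Pi_b(z-p_S)-\frac2{w_S}\Pi_{w_S/2}(z-p_S)\right).$$

Both terms in parentheses are nonnegative multiples of $z-p_S$ of norm at most 1, and they coincide when $\|z-p_S\|\ge w_S/2$. Hence $\|V_S\|\le\theta_S$, and $V_S$ vanishes outside $B(p_S,w_S/2)\subset B(0,2\ell)$. Let $V:=\sum_SV_S$.

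For $z\in\mathbb R^2$, let $\mathcal I(z)$ be the set of irregular $S$ with $\|z-p_S\|\le b+w_S/2$. Only these triangles contribute to $V$ on $\overline B(z,b)$. For $S\in\mathcal I(z)$ we have $\|z-p_S\|\le3w_S/4$, and so

$$w_S/4\le w(z)\le7w_S/4.$$

Thus $\|p_S\|\le4w(z)$, and $w_S,s_S,e_S$ are comparable to $w(z),s(z),e(z)$ with absolute constants. Since $\mu_S>\eta^2e_S^2$, Lemma 3.2(ii) gives

$$\#\mathcal I(z)\le\frac{Cw(z)^2}{L\eta^2e(z)^2}=\frac{C\gamma\,w(z)^2}{\ell\,e(z)^2}\le C\gamma\,e(z)w(z),$$

where the last step uses $w/\ell\le e^3$. It follows that

$$\|V(z)\|\le C\gamma\,e(z)w(z)s(z),\qquad\sum_{S\in\mathcal I(z)}\frac{2\theta_S}{w_S}\le C\gamma\,e(z)s(z).$$

Here $ws\le1$, and $e(z)\le C$ whenever $\mathcal I(z)\ne\emptyset$. We may therefore fix $\gamma$ so that, for all $z$,

$$\|V(z)\|\le1,\qquad\sum_{S\in\mathcal I(z)}\frac{2\theta_S}{w_S}\le e(z)s(z). \tag{3.10}$$

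*Step 4: the composition.* Let $\Psi_t$ be the flow of the Lipschitz field $V$, and define $\Phi(z):=\Psi_1(z+u(z))$. Property (i) holds because $2\ell\le L/4$. Property (ii) follows from (3.7) and $\|V\|\le1$.

For a vertex $v$ of $T$, the path $\Psi_t(v+u(v))$, $0\le t\le1$, stays in $\overline B(p_T,b)$. For $z,z'$ in this ball, the properties of the projections and (3.10) give

$$\langle V(z)-V(z'),z-z'\rangle\le\lambda_T\|z-z'\|^2$$

with $\lambda_T=e_Ts_T$. If $T$ is irregular, we may take $\lambda_T=e_Ts_T-(C_2+3)s_T$ instead, because $\Pi_b(z-p_T)=z-p_T$ on this ball. By Gronwall's inequality, the flow multiplies each side of $T'$ by at most $\exp(\lambda_T)$. Hence $\mathcal R(T^\Phi)\le\mathcal R(T')\exp(\lambda_T)$. Using (3.3), (3.8), and (3.9), we conclude that

$$\mathcal R(T^\Phi)\le\begin{cases}(1-e_Ts_T)\exp(e_Ts_T)\le1&\text{if }T\text{ is regular},\\ (1+C_2s_T)\exp(-C_2s_T)\le1&\text{if }T\text{ is irregular},\\ \exp\big((C_2+2)R/\ell^2\big)&\text{if }T\text{ is outer}.\end{cases}$$

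As $\ell$ is a fixed multiple of $L$ and $\ell\ge R$, the last expression is at most $1+C_*/L^2$ for an absolute $C_*$. Increasing $L_*$ makes it at most 2. ∎

### 3.4. Removal of a ball

*Proof of Theorem 2.1.* We first check that the balls of radius $1+C_*/L^2$ centered at $\Phi(v)$, $v\in X$, cover $A$.

Let $F$ be affine on each triangle of $\mathcal T$, agree with $\Phi$ at its vertices, and be the identity outside $P$. Every triangle not contained in $\overline B(0,L/4+2)$ has all its vertices fixed, and $P\supset\overline B(0,L/2)$. Thus $F$ is continuous on $\mathbb R^2$ and is the identity outside a bounded set. By Brouwer's theorem it is onto. Since it fixes the complement of $P$,

$$P\subset F(P)=\bigcup_{T\in\mathcal T}T^\Phi.$$

So $P$ is covered, by Lemma 3.1(i) and Proposition 3.3(iii). A point of $A\setminus P$ lies in an original ball whose center has norm greater than $L/2-1$, and that center has not moved.

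Now consider the new balls with $v\in X\cap\overline B(0,R)$. By Lemma 3.2(iii), there are at least $\pi(R-2)^2/(2a)$ of them, counted with multiplicity. By Proposition 3.3, they all lie in $\overline B(0,R-5)$. By (3.2), they can be replaced by at most $\pi(R-3)^2/(2a)$ balls, which is strictly fewer. This proves the first assertion.

Comparing areas, and using a square grid, gives

$$\Big(\frac{\mathrm{Vol}(A)}{\pi m}\Big)^{1/2}\le r_m^*\le\frac{C\operatorname{diam}A}{\sqrt m}. \tag{3.11}$$

The first assertion, with $n=m+1$ and $r=r_{m+1}^*$, therefore yields (2.2) for large $m$. Increasing $C_A$ covers the remaining values. Finally, if $r_m^*/r_{m+1}^*=1+o(1/m)$, multiplying these ratios would give $r_m^*=m^{-o(1)}$, contrary to (3.11). ∎

### 3.5. The cubic bound and a region for which it is optimal

To pass from Theorem 2.1 to an error bound, we fill the gaps with additional balls, a device due to Rogers [13], and then remove the same number of balls.

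*Proof of Theorem 2.2.* Let $A$ satisfy (2.1), and let $0<r<r_m^*$. Put $t:=\delta r_m^*/2$ and $r':=r+t=(1-\delta/2)r_m^*$. Choose points $z_1,\dots,z_k\in A$, each at distance greater than $r'$ from all the $x_i$ and from the earlier points, until no choice remains. Then $r_{m+k}^*\le r'$, and (2.2) gives

$$1\le(1-\delta/2)\exp(C_Ak/m).$$

Hence $k\ge m\delta/(2C_A)$, and in particular $k\ge1$. The balls $B(z_j,t/2)$ are pairwise disjoint and miss $\Omega(\boldsymbol x,r)$. By (2.1) and (3.11),

$$G(\boldsymbol x,r)\ge\frac{k\kappa t^2}4\ge\frac{\kappa\,\mathrm{Vol}(A)}{16\pi}\max\Big\{\frac{\delta^2}m,\ \frac{\delta^3}{2C_A}\Big\}. \tag{3.12}$$

This proves the first assertion. It also gives the exponent 2 for each fixed $m$.

For the second assertion, put $A_0:=(0,1)^2$, $t_1:=1/20$, and $t_{k+1}:=t_k^3$. We define inductively $A_k:=A_{k-1}\cup Q_k$, where $Q_k$ is an open square with center $(-5\rho_k,0)$ and circumradius $\rho_k\in[t_k,2t_k]$. All these sets lie in $[-1,1]^2$, and $\operatorname{dist}(Q_k,A_{k-1})\ge4\rho_k$.

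To choose $\rho_k$, let $N_k(r)$ be the least number of closed balls of radius $r$ covering $A_{k-1}$. It is nonincreasing, and a grid gives $N_k(t_k)\le J:=4/t_k^2$. Divide $[t_k,2t_k]$ into $J$ equal intervals. At the $J+1$ endpoints, $N_k$ takes values in $\{1,\dots,J\}$. Hence there are consecutive endpoints $r_k<\rho_k$ with

$$N_k(r_k)=N_k(\rho_k),\qquad\rho_k-r_k=t_k^3/4.$$

Let $A:=\bigcup_kA_k$. Its total perimeter is finite. To check (2.1), note that it is clear for $z\in A_0$. For $z\in Q_k$ and $t\le12\rho_k$, the square $Q_k$ occupies a fixed fraction of $B(z,t)$. For $z\in Q_k$ and $12\rho_k<t\le\operatorname{diam}A$, the ball $B(z,t)$ contains $B(0,t/2)$, a fixed fraction of which lies in $A_0$.

Set $m_k:=N_k(\rho_k)+1$. A covering of $A$ with radius less than $\rho_k$ needs at least two balls for $Q_k$ and at least $N_k(\rho_k)$ other balls for $A_{k-1}$. Thus $r_{m_k}^*\ge\rho_k$, and the deficit of $r_k$ satisfies

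$$\delta_k\ge1-r_k/\rho_k\ge t_k^2/8.$$

On the other hand, cover $A_{k-1}$ with $m_k-1$ balls of radius $r_k$, and place the last ball at the center of $Q_k$. A point of $Q_k$ at distance $\sigma\le\rho_k$ from its nearest vertex has squared distance from the center at most

$$\rho_k^2-\sqrt2\rho_k\sigma+\sigma^2\le\rho_k^2-(\sqrt2-1)\rho_k\sigma.$$

It is therefore covered unless $\sigma<5(\rho_k-r_k)$. The squares $Q_j$ with $j>k$ have total area at most $16t_k^6$. So this configuration has $G\le Ct_k^6$, and $G/\delta_k^p\to0$ for every $0<p<3$. ∎

## 4. Proof of the bounds for convex and Hölder regions

We now allow any $d\ge2$. We move the centers so that the uncovered volume decreases quickly while the radius grows slowly, and we integrate the resulting differential inequality.

### 4.1. A field that shrinks the uncovered set

We use the following form of the Brenier–McCann theorem; see [5], [12, Theorem 4.4], and [6]. For a region $E$ and a convex body $K$, there is a convex function $\varphi:\mathbb R^d\to\mathbb R$ such that $\nabla\varphi\in K$ almost everywhere, and the absolutely continuous part of its distributional Hessian has determinant $\mathrm{Vol}(K)/\mathrm{Vol}(E)$ almost everywhere in $E$. The next lemma is the central step in the transport proof of the isoperimetric inequality, which goes back to Gromov; see [6].

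**Lemma 4.1.** *For $E$ and $K$ as above and $0<\theta<1$, there is a smooth, Lipschitz, monotone field $W:\mathbb R^d\to K$ such that*

$$\int_E\operatorname{div}W\ge\theta d\,\mathrm{Vol}(K)^{1/d}\mathrm{Vol}(E)^{1-1/d}.$$

*Proof.* The Hessian of $\varphi$ is a positive semidefinite measure. The arithmetic–geometric mean inequality therefore gives $\Delta\varphi\ge d(\mathrm{Vol}(K)/\mathrm{Vol}(E))^{1/d}\mathbf 1_E$ as measures. Let $W:=\nabla\varphi*\psi$, where $\psi$ is a standard nonnegative mollifier. This field is smooth, Lipschitz, and monotone, with values in $K$. It remains to choose $\psi$ so concentrated that $\int_E\mathbf 1_E*\psi\ge\theta\,\mathrm{Vol}(E)$. ∎

As in [3], we differentiate the volume through a change of variables. We need only an inequality, so no nondegeneracy of the balls is required.

**Lemma 4.2.** *Let $V$ be a smooth Lipschitz field and $\Lambda\ge0$, with $\langle V(y)-V(z),y-z\rangle\ge-\Lambda\|y-z\|^2$ for all $y,z$. Put $H_\xi:=\mathrm{id}+\xi V$. Let $U$ and $U_\xi$ be bounded open sets with $H_\xi(U_\xi)\subset U$ for small $\xi>0$, and let $E:=U\setminus\Omega(\boldsymbol x,r)$. Then there are centers $\boldsymbol x^\xi$ such that*

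$$\mathrm{Vol}\Big(U_\xi\setminus\Omega\Big(\boldsymbol x^\xi,\frac r{1-\Lambda\xi}\Big)\Big)\le\mathrm{Vol}(E)-\xi\int_E\operatorname{div}V+o(\xi).$$

*Proof.* For small $\xi$, the map $H_\xi$ is a diffeomorphism of $\mathbb R^d$, and $\|H_\xi(y)-H_\xi(z)\|\ge(1-\Lambda\xi)\|y-z\|$. With $x_i^\xi:=H_\xi^{-1}(x_i)$, the set on the left is contained in $H_\xi^{-1}(E)$. The volume of the latter is $\int_E\det\big(I+\xi DV(H_\xi^{-1}(z))\big)^{-1}dz$, which has the stated expansion. ∎

### 4.2. The lower bounds

The minima over $\boldsymbol x$ below are attained, because the volumes are continuous in $\boldsymbol x$ and the centers may be restricted to a compact set.

*Proof of the bound in Theorem 2.3.* The function $g(r):=\min_{\boldsymbol x}G(\boldsymbol x,r)$ is locally Lipschitz, is positive on $(0,r_m^*)$, and vanishes at $r_m^*$. Fix $r<r_m^*$, let $E$ be the uncovered set of a minimizer, and take $W$ from Lemma 4.1.

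For $V:=W-\mathrm{id}$ we have $H_\xi(z)=(1-\xi)z+\xi W(z)$, so $H_\xi(A)\subset A$. Apply Lemma 4.2 with $\Lambda=1$, and let $\theta\to1$. Wherever $g$ is differentiable, we get

$$rg'\le d\,g-d\,\mathrm{Vol}(K)^{1/d}g^{1-1/d}.$$

For $f:=(g/\mathrm{Vol}(K))^{1/d}$, this reads $rf'\le f-1$. Hence $(1-f(r))/r$ is nondecreasing on $(0,r_m^*]$. Its value at $r_m^*$ is $1/r_m^*$, so $f(r)\ge1-r/r_m^*$. For convex $A$, take $K=\overline A$. ∎

*Proof of the bound in Theorem 2.4.* By compactness, there are smooth compactly supported functions $\chi_1,\dots,\chi_N\ge0$ with sum 1 on $\overline A$, unit vectors $n_j$, and constants $\sigma_0,\kappa_0\in(0,1)$ such that

$$B(z+\sigma n_j,\kappa_0\sigma^{1/\alpha})\subset A\quad\text{if }z\in A,\ \operatorname{dist}(z,\operatorname{supp}\chi_j)\le\sigma_0,\ 0<\sigma\le\sigma_0. \tag{4.1}$$

In a boundary chart with Hölder constant $C$, one takes $n_j$ vertical and $\kappa_0+C\kappa_0^\alpha\le1$. In an interior patch, any direction works. Given $\boldsymbol x$ and $0<r<r_m^*$, put

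$$\Lambda:=1+2\sum_j\operatorname{Lip}\chi_j,\qquad\tau:=\delta\min\Big\{\sigma_0,\frac1{8\Lambda}\Big\},\qquad\beta:=\frac{\kappa_0\tau^{1/\alpha-1}}{2N^{1/\alpha}}\le\frac12.$$

For $0\le t\le\tau$, define

$$A_t:=\{z:\operatorname{dist}(z,A^c)>\beta t\},\qquad v(t):=\min_{\boldsymbol y}\mathrm{Vol}\big(A_t\setminus\Omega(\boldsymbol y,r\exp(2\Lambda t))\big),$$

where $\boldsymbol y$ ranges over configurations of $m$ centers. The function $v$ is nonincreasing, and $v(0)\le G(\boldsymbol x,r)$.

We first show that $v(\tau)>0$. The map $H:=\mathrm{id}+\tau\sum_j\chi_jn_j$ is a bijection of $\mathbb R^d$ whose inverse has Lipschitz constant at most $\exp(2\Lambda\tau)$. For $z\in A$, perform the translations $\tau\chi_j(z)n_j$ one at a time, with the longest last. The intermediate points stay within distance $\tau$ of $z$, and they stay in $A$ by (4.1). The last translation has length at least $\tau/N$, so

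$$\operatorname{dist}(H(z),A^c)\ge\kappa_0(\tau/N)^{1/\alpha}=2\beta\tau.$$

Thus $H(A)\subset A_\tau$. If $v(\tau)$ were zero, applying $H^{-1}$ to a covering of $A_\tau$ would give $r_m^*\le r\exp(4\Lambda\tau)$. This would imply $\delta\le4\Lambda\tau\le\delta/2$, which is impossible.

Next, fix $t<\tau$ and let $E$ be the uncovered set of a minimizer for $v(t)$. For some $j$, the open set $E_j:=E\cap\{\chi_j>1/(2N)\}$ has volume at least $v(t)/N$. Apply Lemma 4.1, with $\theta=1/2$, to $E_j$ and

$$K_j:=\{\sigma n_j:0\le\sigma\le1\}+\overline B(0,\beta).$$

Note that $\mathrm{Vol}(K_j)\ge c\beta^{d-1}$; here and below, $c>0$ depends only on $A$ and $\alpha$. Put $V:=\chi_jW$. Since $W$ is monotone and $\|W\|\le2$, the identity $DV=\chi_jDW+W\nabla\chi_j^\top$ gives the one-sided bound in Lemma 4.2. It also gives

$$\int_E\operatorname{div}V\ge c\,\beta^{1-1/d}v(t)^{1-1/d}-\Lambda v(t).$$

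We check that $H_\xi(A_{t+\xi})\subset A_t$ for $0<\xi\le\tau-t$. Only points $z\in A_{t+\xi}\cap\operatorname{supp}\chi_j$ need attention. For these, $H_\xi(z)=z+\sigma n_j+q$ with $0\le\sigma\le\xi$ and $\|q\|\le\beta\xi$. The ball $\overline B(z,\beta(t+\xi))$ lies in $A$, and by (4.1) so does its translate by $\sigma n_j$. That translate contains $\overline B(H_\xi(z),\beta t)$, as required.

Lemma 4.2 and the inequality $(1-\Lambda\xi)^{-1}\le\exp(2\Lambda\xi)$ now give, for almost every $t$,

$$(v^{1/d})'(t)\le-c\,\beta^{1-1/d}+\Lambda v(0)^{1/d}.$$

The increment of a nonincreasing function is at most the integral of its derivative. Therefore $(1+\Lambda\tau)v(0)^{1/d}\ge c\,\tau\beta^{1-1/d}$, and

$$G(\boldsymbol x,r)\ge v(0)\ge c\,\tau^d\beta^{d-1}\ge c\,\delta^{1+(d-1)/\alpha}.\qquad∎$$

### 4.3. Analysis of several extremal cases

Examples 4.3 and 4.4 complete the proofs of Theorems 2.3 and 2.4. Example 4.5 shows that the exponent $d$ cannot be lowered for any polyhedral instance, even with $m$ fixed. We write $z=(z_1,z')\in\mathbb R\times\mathbb R^{d-1}$.

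*Example 4.3.* Fix $m$ and $\delta$, and let $A:=\{|z_1|+\|z'\|/\eta<1\}$ with $\eta>0$ small. Covering the axis requires $r_m^*\ge1/m$, so $r=(1-\delta)r_m^*\ge(1-\delta)/m$. Equally spaced balls on the axis cover the part of $A$ with $|z_1|\le m\sqrt{r^2-\eta^2}$. Hence

$$\frac G{\mathrm{Vol}(A)}\le\Big(1-\sqrt{(1-\delta)^2-m^2\eta^2}\Big)^d\longrightarrow\delta^d\qquad\text{as }\eta\to0.$$

*Example 4.4.* The region $A:=\{|z_1|<1,\ \|z'\|<\frac12(1-|z_1|)^{1/\alpha}\}$ is of class $C^{0,\alpha}$. Its points satisfy $\|z\|\le1-\frac12(1-|z_1|)$, so $r_1^*=1$. The ball $\overline B(0,1-\delta)$ misses only points with $1-|z_1|<2\delta$, whose volume is $O(\delta^{1+(d-1)/\alpha})$.

The peaked star of [3] is a unit square with four balls of radius $1/2$, centered at its corners, removed. It is of class $C^{0,1/2}$, and the same estimate applies at its four tips. Its smallest admissible exponent is therefore exactly 3.

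*Example 4.5.* Suppose that $\overline A$ is a finite union of convex polytopes. Fix $m$ and optimal centers $\boldsymbol x^*$. Using their Voronoi cells, split $\overline A$ into finitely many nondegenerate simplices, each contained in some $\overline B(x_i^*,r_m^*)$. Identity (3.1) also holds for simplices. With $y=x_i^*$, it shows that a point uncovered at radius $(1-\delta)r_m^*$ has $q(\lambda)\le2\delta(r_m^*)^2$. Its largest barycentric coordinate is at least $1/(d+1)$, so the others are $O(\delta)$. Thus the uncovered set lies within distance $O(\delta)$ of finitely many vertices, and

$$G(\boldsymbol x^*,(1-\delta)r_m^*)\le C_{A,m}\,\delta^d.$$

## 5. Consequences for the numerical approximation of G

Let $d=2$, and consider a grid of square cells of side $h$. Let $G_h(\boldsymbol x,r)$ be $h^2$ times the number of cell centers in $A\setminus\Omega(\boldsymbol x,r)$. This is the constraint given by [3, Algorithm 4.1] when the cells are square and $\mathrm{Vol}(A)$ is evaluated on the same grid.

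**Corollary 5.1.** *Let $A$ be a convex planar region with inradius $\rho$, and let $h<\rho$. If $G_h(\boldsymbol x,r)\le\varepsilon$, then*

$$r_m^*-r\le r_m^*\Big(\frac{\varepsilon}{\mathrm{Vol}(A)}\Big)^{1/2}+\frac h{\sqrt2}\Big(1+\frac{r_m^*}\rho\Big).$$

*Proof.* Assume $B(0,\rho)\subset A$, and put $\lambda:=1-h/(\sqrt2\rho)$. Convexity gives $\lambda A+\overline B(0,h/\sqrt2)\subset A$. Thus each point of $\lambda A\setminus\Omega(\boldsymbol x,r+h/\sqrt2)$ lies in a cell counted by $G_h$, and this set has area at most $\varepsilon$. Theorem 2.3, applied to $\lambda A$, gives

$$1-\frac{r+h/\sqrt2}{\lambda r_m^*}\le\Big(\frac\varepsilon{\lambda^2\mathrm{Vol}(A)}\Big)^{1/2},$$

the inequality being trivial if its left side is nonpositive. Multiply by $\lambda r_m^*$. ∎

The experiments in [3] use $\varepsilon=0.1h$. For a convex region, this feasibility test guarantees $r_m^*-r\le C\sqrt h$. For a convex polygon and any fixed $m$, it guarantees no better order. Indeed, Example 4.5 gives $G_h(\boldsymbol x^*,(1-\delta)r_m^*)\le C_{A,m}(\delta+h)^2$, so for small $h$ the test accepts a deficit proportional to $\sqrt h$.

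By Corollary 5.1 and (3.11), the choice $\varepsilon=mh^2$ guarantees $r_m^*-r\le Ch$ on the same grid, with $C$ depending only on the convex region. These statements bound how far an accepted radius can lie below $r_m^*$. They do not certify that a solver has found a global minimizer.

## 6. Conclusions and future works

A tolerance $\varepsilon$ on the uncovered area bounds the relative deficit of the radius uniformly in the number of balls, for each class of regions considered here. In the plane, the best possible orders are $\varepsilon^{1/2}$ for Lipschitz regions, $\varepsilon^{\alpha/(1+\alpha)}$ for regions of class $C^{0,\alpha}$, and $\varepsilon^{1/3}$ for thick regions.

We have not computed the absolute constants in Theorem 2.1, and the proof makes them large. The example in Theorem 2.2 is disconnected, and we do not determine the optimal exponent for connected thick regions. The removal argument uses the optimality of the hexagonal covering, so it is specific to the plane. If (2.2) holds in $\mathbb R^d$, the proof of (3.12) gives the exponent $d+1$ under the corresponding measure density condition. We leave the validity of (2.2) for $d\ge3$ open.
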